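# Sharp Deviation Bounds for Online HodgeRank on General Comparison Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online HodgeRank turns a stream of paired comparisons into a global rating by changing two scores per comparison. Xu, Xiong, Huang and Yao bounded its Euclidean error after $t$ comparisons, at confidence $1-\delta$, by order $\lambda_1^{-2}t^{-1/2}\ell\log t$, where $\lambda_1$ is the spectral gap of the sampling graph and $\ell=2+\log(1/\delta)$. We sharpen this theorem under the same assumptions: bounded I.I.D. comparisons on a connected graph, with cyclic inconsistency allowed. For $n$ items and residuals bounded by $\sigma$, their algorithm has error of order $\sigma\sqrt{(n+\ell)/(\lambda_1t)}$ once $t\ge\ell^2/\lambda_1$, apart from an initial error decaying like $1/t$. The factor $n/\lambda_1$ is unavoidable for that algorithm. We then run the same update with step size $1/2$ and average the iterates. The error in the score difference of any two items is then of order $\sigma(\sqrt{R\ell/t}+R\ell^{3/2}/t)$, where $R$ is their effective resistance, plus an initial error that decays exponentially in $\lambda_1t$. This holds at all sample sizes and confidence levels, with an absolute constant and no tuning. The first term is minimax optimal under the uniform model, and the exponent $3/2$ is optimal for this algorithm in the worst case over graphs.

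**Index Terms**—Concentration inequalities, crowdsourcing, effective resistance, Hodge theory, iterate averaging, online algorithms, paired comparison, stochastic approximation.

## I. INTRODUCTION

Crowdsourced evaluation of Quality of Experience (QoE) often asks each participant only which of two stimuli is better. The votes arrive one at a time, cover the pairs unevenly, and may contain preference cycles that persist however many votes are collected. HodgeRank [2], [3] treats such data as a flow on a graph. The gradient part of the flow gives a global rating, and the divergence-free remainder measures inconsistency.

For streaming data, Xu, Xiong, Huang and Yao [1] compute the rating by a Robbins-Monro procedure [4] with steps $a/(t+t_0)$. Suppose that the comparisons are independent and identically distributed (I.I.D.) and bounded by $\beta$. For $a=1/\lambda_1$, $t_0\ge2/\lambda_1$ and $s_0=0$, their main result [1, Theorem III-C] gives, with probability at least $1-\delta$,

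$$
\|s_t-s^*\|\le C\beta\Big(\frac{t_0}{\lambda_1}+\frac1{\lambda_1^{3/2}}\Big)\frac{\log(t+t_0)}{\sqrt{t+t_0}}\log\frac2\delta. \tag{1}
$$

Here $s^*$ is the population HodgeRank score and $\lambda_1$ is the spectral gap of the sampling Laplacian.

The power of $t$ in (1) is the right one, but three questions remain. First, $1/\lambda_1$ is at least of order $n$, so the constant matters in a large study. Second, a ranking is decided by individual score differences, which a Euclidean bound controls poorly. Third, the step size needs $\lambda_1$, which an open platform does not know. The common obstacle is multiplicative noise: the random choice of a pair acts on the current error. The general high-probability theorems reviewed below suppress this noise by shrinking the step, which slows down learning.

In this paper we show that on comparison graphs no such shrinking is needed. We make three contributions, all for I.I.D. sampling on a connected graph, with residuals bounded by $\sigma$ and $\ell=2+\log(1/\delta)$.

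1) For the algorithm of [1], Theorem 1 gives a dimension-free bound on the sample error in every direction. Its Euclidean form implies (1), up to an absolute constant, without the factor $\log(t+t_0)$. For $t\ge\ell^2/\lambda_1$ the sample error is of order $\sigma\sqrt{(n+\ell)/(\lambda_1t)}$.

2) For the averaged algorithm with any constant step at most $1/2$, Theorem 2 bounds the sample error of each score difference in terms of effective resistance, at every sample size and confidence level. The spectral gap enters this bound only through the initial error. Under the uniform model with independent, bounded, centered random scores, it disappears from there too (Corollary 2).

3) Theorem 3 gives lower bounds. They match the resistance term for all estimators, the confidence exponent $3/2$ for the averaged algorithm, and the factor $n/\lambda_1$ for the algorithm of [1].

Section II reviews related work. Section III presents the algorithms and the upper bounds. Section IV gives lower bounds and examples, and Section V concludes. Proofs are in the Appendix.

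## II. RELATED WORK

### A. Ranking on Comparison Graphs

For batch estimators, Shah et al. [5] relate the minimax risk to the Laplacian spectrum, and Hendrickx, Olshevsky and Saligrama [6] identify the role of effective resistance. Guarantees for the Bradley-Terry model on general graphs are developed in [7]–[9]. We aim at resistance-level accuracy with constant work per comparison. Our results concern least squares rating and do not cover the logistic update.

Among online methods, Olesker-Taylor and Zanetti [10] analyze projected, time-averaged Elo ratings under the Bradley-Terry model. For bounded scores they obtain squared Euclidean error of order $(\log n)^2/(\lambda_1^2t)$, with a step chosen from $\lambda_1$ and $t$. With step $1/2$, the update of [1] is a randomized Kaczmarz step, which was used for rank aggregation in [11].

### B. Online Algorithms

Iterate averaging is classical [12], and its mean-square behavior for least squares with a constant step is well understood [13]–[15]. For strongly convex problems with bounded gradients, high-probability rates without a factor $\log t$ are also known [16]. What is new here is the joint dependence on the graph, the direction and the confidence level.

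The closest results are the high-probability bounds for averaged linear stochastic approximation in [17]–[19]. The most explicit in the contraction rate is [19, Theorem 2], which bounds the $p$th moment of the residual of the normal equation. It requires a step $\gamma\lesssim1/(p+\log t)$, and in our setting its leading term carries a factor of order at least $1+\sqrt{\gamma p/\lambda_1}$. Keeping this factor bounded at $p=\ell$ forces $\gamma\lesssim\lambda_1/\ell$, so the initial error decays only after about $\ell/\lambda_1^2$ comparisons. Corollary 1 below uses $\gamma=1/2$, needs $1/\lambda_1$ comparisons up to logarithmic factors, and controls every pair separately.

For general contractive recursions with multiplicative noise, sub-Gaussian tails can fail when the steps do not depend on $\delta$ [20]. Chandak [21] recovers them by letting the steps, or the starting time of the bound, depend on $\delta$. Our steps do not depend on $\delta$, and we determine the resulting worst-case correction for averaged HodgeRank.

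### C. Averaging Processes and Martingale Tools

Several ingredients of our proofs come from earlier work. The forward expansion follows [22], and the reversed martingale decomposition appears in [23]. Time reversal is also standard for the averaging process [24]. Our energy inequality is the one behind the $H^\infty$ optimality of the least-mean-squares filter [25]. Sums of order statistics control total movement in consensus systems in [26], and iterative refinement of a crude bound is used in [20]. Lemma 6 adapts the self-normalized potential argument of [27]; see [28] for related inequalities.

The main new steps are Lemma 5, which gives Gaussian tails for each score under cyclic inconsistency, and Proposition 1, which controls the multiplicative noise without a spectral gap.

## III. ONLINE HODGERANK AND ITS DEVIATIONS

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|X\|_{L^p}=(E|X|^p)^{1/p}$, and $\operatorname{osc}(v)=\max_iv(i)-\min_iv(i)$. The space of zero-sum vectors in $\mathbb R^n$, $n\ge2$, is $\mathcal H$. For $\delta\in(0,1)$ we put $\ell=2+\log(1/\delta)$.

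### A. Batch HodgeRank on Graphs

The $k$th comparison consists of two distinct items, encoded as $x_k=e_{i_k}-e_{j_k}$, and an outcome $Y_k$. The following is assumed everywhere.

*Assumption:* The samples $(x_k,Y_k)$ are I.I.D., $|Y_k|\le\beta$, and the pairs of positive probability form a connected graph.

This includes sampling from a fixed connected realization of a random graph, and the preferential attachment scheme of [1] with fixed weights.

Let $A_k=x_kx_k^T$ and $L=EA_k$. The Laplacian $L$ has trace 2, so $\|L\|\le2$, and its least eigenvalue on $\mathcal H$ satisfies $0<\lambda_1\le2/(n-1)$. The effective resistance between $i$ and $j$ is

$$
R_{ij}=(e_i-e_j)^TL^\dagger(e_i-e_j)\in[1,\,2/\lambda_1].
$$

The population score is $s^*=L^\dagger E[Y_kx_k]$. The residual $\epsilon_k=Y_k-\langle x_k,s^*\rangle$ contains both the voting noise and the cyclic part of the Hodge decomposition. It is divergence-free in expectation:

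$$
E[\epsilon_kx_k]=0. \tag{2}
$$

We do not assume $E[\epsilon_k\mid x_k]=0$. Let $\sigma>0$ be an almost sure bound on $|\epsilon_k|$. By Cauchy-Schwarz, $s^{*T}Ls^*\le\beta^2$. Hence $\|s^*\|\le\beta/\sqrt{\lambda_1}$, and $\sigma=3\beta/\sqrt{\lambda_1}$ is always admissible. If $E[\epsilon_k\mid x_k]=0$, one may take $\sigma=2\beta$.

By the *uniform model* we mean the case $Y_k\in\{\pm1\}$, $E[Y_k\mid x_k]=\langle x_k,s^*\rangle$ and $\operatorname{osc}(s^*)\le1$. There we take $\sigma=2$.

Once $N$ samples connect the graph, their batch least squares score $\hat s$ satisfies

$$
\hat s-s^*=\Big(\frac1N\sum_kA_k\Big)^{\dagger}\frac1N\sum_k\epsilon_kx_k. \tag{3}
$$

The asymptotic variance of $\hat s(i)-\hat s(j)$ is therefore at most $\sigma^2R_{ij}/N$. This is our benchmark.

### B. Online HodgeRank Algorithms

Starting from a deterministic $s_0\in\mathcal H$, with steps $\gamma_k\in(0,1/2]$, the update of [1] is

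$$
s_k=s_{k-1}+\gamma_k\big(Y_k-\langle x_k,s_{k-1}\rangle\big)x_k,\qquad k\ge1. \tag{4}
$$

We study both $s_t$ and the window average

$$
\bar s=\frac1N\sum_{k=r+1}^ts_k,\qquad 0\le r<t,\quad N=t-r.
$$

Algorithm 1 is a choice with no parameters.

---

**Algorithm 1:** Averaged Online HodgeRank.

1. Set $s_0=0$.
2. When $(x_k,Y_k)$ arrives, apply (4) with $\gamma_k=1/2$.
3. At time $t$, report $\bar s$, where $r$ is the largest power of two not exceeding $t/2$ (and $r=0$ if $t=1$).

---

For each item, store its score, the time of its last comparison, and its running sum at that time and at the last two powers of two. A score is constant between its comparisons, so these numbers can be refreshed on access. The cost is $O(n)$ memory and $O(1)$ arithmetic operations per comparison or queried score.

### C. Sharp Convergence Rates of the Last Iterate

Write $s_k-s^*=z_k+u_k$, where the *initial error* and the *sample error* obey

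$$
\begin{aligned}
z_k&=(I-\gamma_kA_k)z_{k-1}, & z_0&=s_0-s^*,\\
u_k&=(I-\gamma_kA_k)u_{k-1}+\gamma_k\epsilon_kx_k, & u_0&=0.
\end{aligned}
$$

Both lie in $\mathcal H$, and $Eu_k=0$ by (2). Put $B=\operatorname{osc}(z_0)$. Let $\Pi_j^k=(I-\gamma_kA_k)\cdots(I-\gamma_jA_j)$, with an empty product equal to $I$. Let $\bar\Pi_j^k$ be the same product with every $A_l$ replaced by $L$.

**Lemma 1.** *Fix $v_1,\dots,v_t\in\mathcal H$ and set $f_k=\gamma_k\sum_{j=k}^t\bar\Pi_{k+1}^jv_j$. Then*

$$
\sum_k\langle v_k,u_k\rangle=F_1-F_2,\qquad\sum_k\langle v_k,z_k-Ez_k\rangle=-F_3,
$$

*where*

$$
F_1=\sum_k\epsilon_k\langle f_k,x_k\rangle,\quad F_2=\sum_k\langle f_k,(A_k-L)u_{k-1}\rangle,\quad F_3=\sum_k\langle f_k,(A_k-L)z_{k-1}\rangle
$$

*are sums of martingale differences.*

This follows by substituting $A_k=L+(A_k-L)$ in the two recursions and iterating. The difficult term is $F_2$. Bounding it leads to our first theorem.

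**Theorem 1.** *Let $\gamma_k=a/(k+t_0)$ with $a\ge1/\lambda_1$ and $t_0\ge2a$. Fix $t\ge1$, $\delta\in(0,1)$ and a unit vector $v\in\mathcal H$. Put*

$$
\eta_t=\sqrt{\gamma_t}+\gamma_t\ell,\qquad t_1=1+t_0+2a\ell,\qquad\iota_t=e\|z_0\|\Big(\frac{t_1}{t+t_1}\Big)^{a\lambda_1}.
$$

*Each of the following holds with probability at least $1-\delta$:*

$$
|\langle v,s_t-s^*\rangle|\le C\sigma\eta_t\sqrt\ell+\iota_t, \tag{5}
$$

$$
|\langle v,s_t-Es_t\rangle|\le C(\sigma+B)\eta_t\sqrt\ell, \tag{6}
$$

$$
\|s_t-s^*\|\le C\sigma\min\big\{\eta_t\sqrt{n+\ell},\ \sqrt{n\ell}\big\}+\iota_t. \tag{7}
$$

To compare with (1), take $a=1/\lambda_1$ and $s_0=0$. Separating the cases $\gamma_t\ell\le1$ and $\gamma_t\ell>1$ shows that the minimum in (7) is at most $2\ell\sqrt{n\gamma_t}$. Use $n\le4/\lambda_1$, $t_1\le2t_0\ell$ and the worst-case value $\sigma=3\beta/\sqrt{\lambda_1}$. Then (7) gives

$$
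\|s_t-s^*\|\le C\beta\,\frac{\lambda_1^{-3/2}\ell+\sqrt{t_0\ell/\lambda_1}}{\sqrt{t+t_0}},
$$

which implies (1) without $\log(t+t_0)$. Replacing $\delta$ by $\delta/(2t^2)$ gives a bound for all $t$ simultaneously that is still at most a constant times (1).

The gain is larger when $\sigma$ is of order $\beta$. In the uniform model, with $t_0=2/\lambda_1$ and $t\ge\ell^2/\lambda_1$, we have $\|z_0\|\le\sqrt n$, and (7) becomes

$$
\|s_t-s^*\|\le C\sqrt{\frac{n+\ell}{\lambda_1t}}.
$$

### D. Resistance Bounds for the Averaged Iterate

For a constant step $\gamma$, define the operator $G=(NL+\gamma^{-1}I)^{-1}$ on $\mathcal H$ and the regularized resistance

$$
\rho_{ij}=(e_i-e_j)^TG(e_i-e_j)\le\min\{R_{ij}/N,\ 2\gamma\}.
$$

Let $\rho_*=\max_{i,j}\rho_{ij}$. The following is our main result.

**Theorem 2.** *Let $\gamma_k=\gamma\in(0,1/2]$. Fix $0\le r<t$, $\delta\in(0,1)$ and $v=e_i-e_j$ with $i\ne j$. Put*

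$$
\Psi_{ij}=\sqrt{\rho_{ij}\ell}+\rho_{ij}\ell\big(1+\sqrt{\gamma\ell}\big),\qquad\iota=\|z_0\|e^{\gamma(\ell-\lambda_1r/3)}.
$$

*Each of the following holds with probability at least $1-\delta$:*

$$
|\langle v,\bar s-s^*\rangle|\le C\sigma\Psi_{ij}+2\iota, \tag{8}
$$

$$
|\langle v,\bar s-E\bar s\rangle|\le C(\sigma+B)\Psi_{ij}, \tag{9}
$$

$$
\|\bar s-s^*\|\le C\sigma\big(1+\ell\sqrt{\rho_*}\big)\sqrt{\operatorname{tr}G+\ell\|G\|}+\iota, \tag{10}
$$

$$
\begin{aligned}
&\Big|\Big\langle v,\ \bar s-s^*-\frac1N\sum_{k=r+1}^t\epsilon_kL^\dagger x_k\Big\rangle\Big|\\
&\qquad\le C\sigma\bigg[\sqrt{\Big(\gamma+\frac1{\gamma\lambda_1N}\Big)\frac{R_{ij}\ell}N}+\frac{R_{ij}\ell}N\big(1+\sqrt{\gamma\ell}\big)\bigg]+2\iota.
\end{aligned} \tag{11}
$$

Bound (9) depends on the graph only through $\rho_{ij}$. A well-connected pair thus has small fluctuations even when the graph has a severe bottleneck elsewhere.

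The sum in (11) is the first-order term of the batch error (3), so (11) is a finite-sample form of asymptotic efficiency. On a fixed graph, with $\gamma=t^{-1/2}$ and $r=\lfloor t^{3/4}\rfloor$, its right side is $o(t^{-1/2})$ for fixed $\delta$.

**Corollary 1.** *Run Algorithm 1, and suppose that*

$$
t\ge\frac{12}{\lambda_1}\Big(\ell+\log\big(1+t\|s^*\|^2/\sigma^2\big)\Big).
$$

*If $t\ge R_{ij}\ell^2$, then with probability at least $1-\delta$,*

$$
|\bar s(i)-\bar s(j)-s^*(i)+s^*(j)|\le C\sigma\sqrt{R_{ij}\ell/t}. \tag{12}
$$

*If $t\ge\ell^2\max_{i,j}R_{ij}$, then with probability at least $1-\delta$,*

$$
\|\bar s-s^*\|\le C\sigma\sqrt{\big(\operatorname{tr}L^\dagger+\ell/\lambda_1\big)/t}.
$$

Since $R_{ij}\le2/\lambda_1$, these conditions ask for $1/\lambda_1$ comparisons up to logarithmic factors. If they hold with $\delta/n^2$ in place of $\delta$, then (12) holds for all pairs at once. Every pair whose true gap exceeds its own bound is then ordered correctly, which gives a guarantee for top-$k$ selection.

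When the true scores are random, as in the simulations of [1], no condition on $t$ is needed.

**Corollary 2.** *Let $\theta(1),\dots,\theta(n)$ be independent, with mean zero and values in $[-1/4,1/4]$. Given $\theta$, let the data follow the uniform model with $s^*$ the projection of $\theta$ on $\mathcal H$, and let the law of the pairs not depend on $\theta$. For every $t\ge1$ and $i\ne j$, Algorithm 1 satisfies*

$$
|\bar s(i)-\bar s(j)-\theta(i)+\theta(j)|\le C\big(\sqrt{\rho_{ij}\ell}+\rho_{ij}\ell^{3/2}\big)
$$

*with probability at least $1-\delta$ over scores and data. Its mean squared error for this difference is at most $C\rho_{ij}$.*

## IV. LOWER BOUNDS AND EXAMPLES

### A. Lower Bounds

Parts (a) and (b) below apply to all estimators and use standard methods; compare [5], [6]. Parts (c) and (d) concern the algorithms themselves.

**Theorem 3.**

*(a) Fix any connected sampling law, $i\ne j$, $\delta<1/4$ and $t\ge R_{ij}\ell$. For every estimator of $s^*(i)-s^*(j)$ there is a uniform model under which, with probability at least $\delta$, its error is at least*

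$$
\tfrac12\sqrt{R_{ij}\log(1/(4\delta))/t}.
$$

*(b) In Corollary 2, let each $\theta(i)$ have density $4\cos^2(2\pi y)$ on $[-1/4,1/4]$. For every $t\ge1$ and $v\in\mathcal H$, every estimator of $\langle v,\theta\rangle$ has mean squared error at least $v^TGv/80$, where $G$ corresponds to Algorithm 1.*

*(c) Let $n\ge3$, let $x_k$ be uniform on the cycle $\{e_{i+1}-e_i:i\in\mathbb Z_n\}$, and let $Y_k\equiv1$. Then $s^*=0$, $\sigma=1$ and $R_{1n}=n-1$. Take $s_0=0$, $\gamma=1/2$, $n^3\le N\le t\le n^6$ and $\delta=e^{-3n^2}$. With probability at least $\delta$,*

$$
\bar s(n)-\bar s(1)\ge\frac{R_{1n}\log^{3/2}(1/\delta)}{42N}.
$$

*(d) Fix any connected sampling law, let $Y_k$ be a fair sign independent of $x_k$, and let $s_0=0$. With the steps of Theorem 1, $E\langle v,s_t-s^*\rangle^2\ge3\gamma_t/8$ for all unit $v\in\mathcal H$ and $t\ge t_0$.*

By (a), the rate (12) is minimax optimal under the uniform model for $\delta\le1/8$. By (b) and Corollary 2, Algorithm 1 is within an absolute constant of the Bayes risk for that prior, for every connected graph, pair and sample size. Summing (b) over an orthonormal basis also gives a squared Euclidean risk of at least $c\operatorname{tr}L^\dagger/t$ when $t\ge1/\lambda_1$.

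In (c) the initial error is zero. The lower bound exceeds $\sqrt{R_{1n}\ell/N}$ by an unbounded factor whenever $N=o(R_{1n}\ell^2)$. Thus, in a bound valid for all graphs, neither the exponent $3/2$ in (8) nor its Gaussian range $N\gtrsim R_{ij}\ell^2$ can be improved.

### B. Three Sampling Graphs

Table I compares the bounds in the uniform model with uniformly sampled edges. The algorithm of [1] uses $a=1/\lambda_1$ and $t_0=2/\lambda_1$.

**TABLE I.** Order of the bound on $t\times$ squared Euclidean error, for fixed $\delta$ and large $t$.

| Graph on $n$ items | $1/\lambda_1$ | Bound (1) | Theorem 1 | Corollary 1 |
|---|---|---|---|---|
| Complete graph | $n$ | $n^4\log^2t$ | $n^2$ | $n^2$ |
| Square torus | $n^2$ | $n^8\log^2t$ | $n^3$ | $n^2\log n$ |
| Cycle | $n^3$ | $n^{12}\log^2t$ | $n^4$ | $n^3$ |

The last two columns are matched in mean square by (d) and (b), respectively. In particular, the algorithm of [1] is optimal in $t$, but on a cycle its mean squared error exceeds that of Algorithm 1 by a factor of order $n$.

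## V. CONCLUSIONS

For bounded I.I.D. comparisons on a connected graph, we have determined the order of the sample error of online HodgeRank, with cyclic inconsistency allowed. The original schedule has variance of order $1/(\lambda_1t)$ even in well-connected directions. A fixed step followed by averaging attains the resistance rate for each pair after $1/\lambda_1$ comparisons, up to logarithmic factors. It needs no knowledge of the graph or of the confidence level.

Our proofs reverse time, and so rely on independence of the samples. Extensions to Markov sampling, to sampling weights that follow the current scores, and to nonlinear links are left open.

## APPENDIX: PROOFS OF THEOREMS 1–3

### A. Preliminaries

Throughout, $p\ge2$, and $E_{k-1}$ denotes expectation given the first $k-1$ samples. By Markov's inequality, $|X|\le e\|X\|_{L^\ell}$ except with probability $e^{-\ell}<\delta/7$. It therefore suffices to bound moments at $p=\ell$.

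**Lemma 2** (Pinelis [29, Theorem 4.1]). *Real martingale differences $\xi_k$ satisfy*

$$
\Big\|\sum_k\xi_k\Big\|_{L^p}\le C\sqrt p\,\Big\|\sum_kE_{k-1}\xi_k^2\Big\|_{L^{p/2}}^{1/2}+Cp\,\big\|\max_k|\xi_k|\big\|_{L^p}.
$$

**Lemma 3.** *Let $\Omega\succeq0$ act on $\mathcal H$, and let $X\in\mathcal H$ be random. If $\|\langle v,X\rangle\|_{L^p}\le\sqrt{p\,v^T\Omega v}$ for all $v\in\mathcal H$, then*

$$
\big\|\|X\|\big\|_{L^p}\le C\sqrt{\operatorname{tr}\Omega+p\|\Omega\|}.
$$

*Proof:* Let $\xi$ be an independent standard Gaussian vector in $\mathcal H$. Conditioning first on $X$ and then on $\xi$ gives

$$
c\sqrt p\,\big\|\|X\|\big\|_{L^p}\le\|\langle\xi,X\rangle\|_{L^p}\le\sqrt p\,\big\|\|\Omega^{1/2}\xi\|\big\|_{L^p}.
$$

By Gaussian concentration, the last norm is at most $\sqrt{\operatorname{tr}\Omega}+C\sqrt{p\|\Omega\|}$. ∎

We also use three elementary facts. First,

$$
e^{y-y^2}\le1+y\qquad(|y|\le1/2). \tag{13}
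$$

Second, $I-\gamma_kA_k$ is a convex combination of the identity and a transposition. It preserves probability vectors and increases neither $\|\cdot\|$ nor $\operatorname{osc}$.

Third, let $x=e_i-e_j$, $\zeta=\langle x,y\rangle$, $\alpha\in\mathbb R$ and $0<\gamma\le1/2$. Since $2\gamma^2\le\gamma$, we have the energy inequality

$$
\begin{aligned}
\|y+\gamma(\alpha-\zeta)x\|^2-\|y\|^2&=2\gamma\zeta(\alpha-\zeta)+2\gamma^2(\alpha-\zeta)^2\\
&\le\gamma(\alpha^2-\zeta^2).
\end{aligned} \tag{14}
$$

### B. The Initial Error and the Individual Scores

**Lemma 4.** *For any steps in $(0,1/2]$,*

$$
\big\|\|z_t\|\big\|_{L^p}\le\|z_0\|\exp\Big(-\lambda_1\sum_{k=1}^t\frac{\gamma_k}{1+2p\gamma_k}\Big).
$$

*Proof:* For $z_{k-1}\ne0$, put $\xi=\langle x_k,z_{k-1}\rangle^2/(2\|z_{k-1}\|^2)$. Then $\xi\in[0,1]$ and $E_{k-1}\xi\ge\lambda_1/2$. By convexity,

$$
\frac{\|z_k\|^p}{\|z_{k-1}\|^p}=\big(1-\xi+\xi(1-2\gamma_k)^2\big)^{p/2}\le1-\xi+\xi(1-2\gamma_k)^p\le1-\frac{2p\gamma_k\xi}{1+2p\gamma_k}.
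$$

Take conditional expectations and iterate. ∎

**Lemma 5.** *If $\gamma_k\le\gamma\le1/2$ for all $k$, then for every $t$, $i$ and $\vartheta\in\mathbb R$,*

$$
E\exp\big(\vartheta u_t(i)\big)\le\exp(5\gamma\sigma^2\vartheta^2).
$$

*Proof:* Put $w_t=e_i$ and $w_{k-1}=(I-\gamma_kA_k)w_k$. Each $w_k$ is a probability vector that depends only on the samples after time $k$. Iterating the recursion for $u_t$, and applying (14) with $\alpha=0$, gives

$$
u_t(i)=\sum_{k=1}^t\gamma_k\epsilon_k\langle x_k,w_k\rangle,\qquad\sum_{k=1}^t\gamma_k\langle x_k,w_k\rangle^2\le1.
$$

Assume $\vartheta\ne0$, let $h=1/(2\gamma\sigma|\vartheta|)$, and split $w_k=(w_k\wedge h)+(w_k-h)_+$ entrywise.

*1) The low part.* Let $y_k=\vartheta\gamma_k\epsilon_k\langle x_k,w_k\wedge h\rangle$. By (2), $y_k$ has mean zero given the samples after time $k$. Moreover,

$$
|\langle x_k,w_k\wedge h\rangle|\le\min\{h,|\langle x_k,w_k\rangle|\},
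$$

so $|y_k|\le1/2$ and $\sum y_k^2\le\gamma\sigma^2\vartheta^2$. Integrating out the samples in the order $1,2,\dots,t$ and using (13) gives $E\exp\sum(y_k-y_k^2)\le1$. Hence

$$
E\exp\sum_ky_k\le\exp(\gamma\sigma^2\vartheta^2).
$$

*2) The high part.* We claim that on every sample path

$$
\sum_k\gamma_k|\langle x_k,(w_k-h)_+\rangle|\le2/h. \tag{15}
$$

Let $S_m(w)$ be the sum of the $m$ largest entries of $w$, and put

$$
W(w)=\sum_{1\le m\le\min(n,\,2/h)}S_m(w).
$$

On probability vectors, $0\le W\le2/h$. Each $S_m$ is convex and permutation invariant, so $S_m(w_{k-1})\le S_m(w_k)$.

Let $\alpha\ge\alpha'$ be the entries of $w_k$ on the $k$th pair. In $w_{k-1}$ they become $\alpha-\mu\ge\alpha'+\mu$, where $\mu=\gamma_k(\alpha-\alpha')$. The $k$th term of (15) is at most $\mu$, and it vanishes unless $\alpha>h$.

Suppose $\alpha>h$. Let $\mathcal I$ consist of the item whose entry became $\alpha-\mu$, together with all items whose entry in $w_{k-1}$ is strictly larger. The other item of the pair is not in $\mathcal I$. The entries of $w_{k-1}$ on $\mathcal I$ are at least $\alpha-\mu\ge\alpha/2>h/2$, so $m=|\mathcal I|\le2/h$. Furthermore,

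$$
S_m(w_{k-1})=\sum_{l\in\mathcal I}w_{k-1}(l)=\sum_{l\in\mathcal I}w_k(l)-\mu\le S_m(w_k)-\mu.
$$

In all cases, then, the $k$th term of (15) is at most $W(w_k)-W(w_{k-1})$. Summing proves (15).

The high part therefore contributes at most $2|\vartheta|\sigma/h=4\gamma\sigma^2\vartheta^2$ to $\vartheta u_t(i)$. Combining the two parts completes the proof. ∎

We record some consequences. Put $d_k=\max_{i,j}\|u_k(i)-u_k(j)\|_{L^p}$. Lemma 5 and Minkowski's inequality give

$$
d_k\le C\sigma\sqrt{\gamma p},\qquad\big\|\|u_k\|\big\|_{L^p}\le C\sigma\sqrt{\gamma np}. \tag{16}
$$

In the setting of Lemma 1, define

$$
\omega_k=f_k^TLf_k,\qquad V=\sum_k\omega_k,\qquad b=\max_k\operatorname{osc}(f_k).
$$

Then $g_k=\langle f_k,x_k\rangle$ satisfies $|g_k|\le b$ and $Eg_k^2=\omega_k$. Since $\operatorname{osc}(z_k)\le B$, Lemma 2 yields

$$
\|F_1\|_{L^p}\le C\sigma(\sqrt{pV}+pb),\qquad\|F_3\|_{L^p}\le CB(\sqrt{pV}+pb). \tag{17}
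$$

Let $U_k=g_k\langle x_k,u_{k-1}\rangle$, so that $F_2=\sum(U_k-E_{k-1}U_k)$, and put $J=(\sum E|U_k|^p)^{1/p}$. Independence of $x_k$ and $u_{k-1}$ gives $E|U_k|^p\le d_{k-1}^p\,b^{p-2}\omega_k$. Also,

$$
pV^{1/p}b^{1-2/p}=p^{2/p}(\sqrt V)^{2/p}(pb)^{1-2/p}\le3(\sqrt V+pb).
$$

Together with (16), this shows that

$$
pJ\le C\sigma\sqrt{\gamma p}\,(\sqrt V+pb). \tag{18}
$$

### C. Proof of Theorem 1

*1) The weights.* In Lemma 1 take $v_t=v$ and all other $v_k=0$. Then $f_k=\gamma_k\bar w_k$ with $\bar w_k=\bar\Pi_{k+1}^tv$. Put $\gamma_0=a/t_0$. Since $a\lambda_1\ge1$, on $\mathcal H$ we have

$$
0\preceq I-\gamma_kL\preceq\Big(1-\frac1{k+t_0}\Big)I=\frac{\gamma_k}{\gamma_{k-1}}I.
$$

It follows that $\gamma_k\|\bar w_k\|\le\gamma_t$ for $0\le k\le t$, and that

$$
\gamma_{k-1}\|\bar w_{k-1}\|^2\le\gamma_k\bar w_k^T(I-\gamma_kL)\bar w_k=\gamma_k\|\bar w_k\|^2-\omega_k.
$$

With $\tau_k=1/\gamma_k$, summation gives, for $j\le t$,

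$$
\sum_{k\le j}\omega_k\le\frac{\tau_j}{\tau_t^2},\qquad V\le\gamma_t,\qquad b\le\sqrt2\,\gamma_t. \tag{19}
$$

*2) The sample error.* By scaling, assume $\sigma=1$. Let

$$
D_t=p^{-1}\sup_{v\in\mathcal H,\ \|v\|=1}\|\langle v,u_t\rangle\|_{L^p}^2.
$$

By this definition and (16),

$$
d_k^2\le Cp\min\{1,D_k\}. \tag{20}
$$

Minkowski's inequality, applied to the sum over possible pairs, gives $\|E_{k-1}U_k^2\|_{L^{p/2}}\le\omega_kd_{k-1}^2$. The largest increment of $F_2$ has $L^p$ norm at most $2J$. Lemma 2 and (17)–(19) therefore give

$$
p^{-1}\|\langle v,u_t\rangle\|_{L^p}^2\le C\Big(\frac1{\tau_t}+\frac{p^2}{\tau_t^2}+\sum_k\omega_kd_{k-1}^2\Big).
$$

Suppose that $d_k^2\le\varphi(\tau_k)$ for all $k\ge0$, where $\varphi\ge0$ is nonincreasing. Since $t_0\ge2/\lambda_1\ge1$, we have $\tau_{k-1}\ge\tau_k/2$. Summation by parts with (19) then shows that

$$
\sum_k\omega_kd_{k-1}^2\le\sum_k\omega_k\varphi(\tau_k/2)\le\frac1{\tau_t^2}\int_0^{\tau_t}\varphi(y/2)\,dy.
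$$

Consequently, for every $t$,

$$
D_t\le C\Big(\frac1{\tau_t}+\frac{p^2}{\tau_t^2}+\frac1{\tau_t^2}\int_0^{\tau_t}\varphi(y)\,dy\Big). \tag{21}
$$

We apply (21) three times. Between applications we use (20), taking the first entry of the minimum when $\tau_k<p$.

- The choice $\varphi=Cp$ gives $D_t\le Cp/\tau_t$ for $\tau_t\ge p$. Hence $\varphi(y)=Cp(p/y)^{1/2}$ is admissible.
- This choice gives $D_t\le C\big(1/\tau_t+(p/\tau_t)^{3/2}\big)$ for $\tau_t\ge p$. Hence $\varphi(y)=C\big(1+p\min\{1,(p/y)^{3/2}\}\big)$ is admissible.
- The integral of the last function over $(0,\tau_t)$ is at most $C(\tau_t+3p^2)$. Hence $D_t\le C(1/\tau_t+p^2/\tau_t^2)$ for every $t$.

Restoring $\sigma$, we have shown that for all $v\in\mathcal H$,

$$
\|\langle v,u_t\rangle\|_{L^p}\le C\sigma\|v\|\sqrt p\,(\sqrt{\gamma_t}+p\gamma_t). \tag{22}
$$

*3) Conclusion.* At $p=\ell$, the sum in Lemma 4 is $\sum_ka/(k+t_0+2a\ell)\ge a\log((t+t_1)/t_1)$. Thus $\|z_t\|\le\iota_t$ except with probability $e^{-\ell}$. Now (5) follows from (22), and (6) from (22), (17) and (19). The two alternatives in (7) follow from Lemma 3, with $\Omega$ a multiple of the identity, and from (16). ∎

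### D. Multiplicative Noise for a Constant Step

For a constant step, the Minkowski estimate used above would lose a factor $\sqrt p$. We avoid the loss by viewing the whole vector $U=(U_1,\dots,U_t)$ as the final value of a martingale in reversed time.

**Lemma 6.** *Let $\Delta_j$ be a finite sequence of martingale differences in a Euclidean space. Suppose that $\|\Delta_j\|\le\kappa$ and $\sum\Delta_j\Delta_j^T\preceq\nu^2I$ almost surely. For every $T>0$,*

$$
\Pr\Big\{\Big\|\sum\Delta_j\Big\|^2>8T+8\nu^2p+64\kappa^2p^2,\ \ \sum\|\Delta_j\|^2\le T\Big\}\le e^{-p}.
$$

*Proof:* Put $\mu=T/p+8\kappa^2p$ and

$$
M_j=\sum_{l\le j}\Delta_l,\qquad\Lambda_j=\mu I+\sum_{l\le j}\Delta_l\Delta_l^T,\qquad\Phi_j=M_j^T\Lambda_j^{-1}M_j.
$$

Let $y_j=M_{j-1}^T\Lambda_{j-1}^{-1}\Delta_j$ and $q_j=\Delta_j^T\Lambda_{j-1}^{-1}\Delta_j\le\|\Delta_j\|^2/\mu$. The Sherman-Morrison formula gives

$$
\Phi_j-\Phi_{j-1}=2y_j+q_j-\frac{(y_j+q_j)^2}{1+q_j}=2y_j-y_j^2+\frac{q_j(1-y_j)^2}{1+q_j}.
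$$

Stop at the first $j$ with $\Phi_j>8p$. Up to and including that time, $y_j^2\le\Phi_{j-1}q_j\le8p\kappa^2/\mu\le1$. The increment of $\Phi$ is then at most $2y_j-y_j^2+4q_j$.

The $y_j$ are martingale differences. By (13) applied to $y_j/2$, the stopped process $\exp\big(\frac14\sum(2y_j-y_j^2)\big)$ is a supermartingale. If stopping occurs and $\sum\|\Delta_j\|^2\le T$, then $4\sum q_j\le4p$, so this supermartingale ends above $e^p$. That event has probability at most $e^{-p}$.

If stopping does not occur, then $\|\sum\Delta_j\|^2\le8p(\mu+\nu^2)$, which is the stated threshold. ∎

**Proposition 1.** *If $\gamma_k=\gamma\le1/2$, then for any deterministic $f_1,\dots,f_t\in\mathcal H$,*

$$
\|F_2\|_{L^p}\le C\sigma\big(\sqrt{\gamma pV}+pb+\sqrt\gamma\,p^{3/2}b\big). \tag{23}
$$

*Proof:* We may assume $b>0$.

*1) Pathwise bounds.* Define the $t\times t$ matrix $H$ by

$$
H_{kj}=\gamma\,x_k^T\Pi_{j+1}^{k-1}x_j\quad(j<k),\qquad H_{kj}=0\quad(j\ge k).
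$$

Then $\langle x_k,u_{k-1}\rangle=\sum_jH_{kj}\epsilon_j$. On every sample path,

$$
\sum_kH_{kj}^2\le2\gamma,\qquad\sum_jH_{kj}^2\le2\gamma,\qquad\|H\|\le1. \tag{24}
$$

For the first bound, sum (14) with $\alpha=0$ along $\Pi_{j+1}^{k-1}x_j$, $k=j+1,\dots,t$, starting from $\|x_j\|^2=2$. For the second, do the same along $(\Pi_{j+1}^{k-1})^Tx_k$, $j=k-1,\dots,1$.

For the third, take $\alpha\in\mathbb R^t$ and run $y_k=(I-\gamma A_k)y_{k-1}+\gamma\alpha_kx_k$ from $y_0=0$. Then $\langle x_k,y_{k-1}\rangle=(H\alpha)_k$, and summing (14) gives $0\le\|y_t\|^2\le\gamma(\|\alpha\|^2-\|H\alpha\|^2)$.

*2) The norm of $U$.* Let $\Gamma=\operatorname{diag}(g_1,\dots,g_t)$. Then $U=\sum_j\Delta_j$ with $\Delta_j=\epsilon_j\Gamma He_j$. The vector $\Delta_j$ is linear in $\epsilon_jx_j$, with coefficients that depend only on the samples after time $j$. By (2), $\Delta_t,\Delta_{t-1},\dots,\Delta_1$ are martingale differences. From (24),

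$$
\|\Delta_j\|\le\sigma b\sqrt{2\gamma},\qquad\sum_j\Delta_j\Delta_j^T\preceq\sigma^2b^2I,\qquad\sum_j\|\Delta_j\|^2\le2\gamma\sigma^2\sum_kg_k^2.
$$

The variables $g_k^2/b^2$ are independent and lie in $[0,1]$, so $E\exp(\sum g_k^2/b^2)\le\exp(2V/b^2)$. Hence $\sum g_k^2\le2V+pb^2$ except with probability $e^{-p}$. By Lemma 6, except with probability $2e^{-p}$,

$$
\|U\|\le Q:=C\sigma\big(\sqrt{\gamma V}+\sqrt p\,b+\sqrt\gamma\,pb\big). \tag{25}
$$

*3) From $U$ to $F_2$.* If $J=0$, then $F_2=0$. Otherwise put $h=eJ$, $U_k'=U_k\mathbf 1\{|U_k|\le h\}$ and $U_k''=U_k-U_k'$. Then

$$
E\Big|\sum_k(U_k''-E_{k-1}U_k'')\Big|\le2J^p/h^{p-1}=2he^{-p}.
$$

So this sum is at most $h$ in absolute value, except with probability $2e^{-p}$.

For $|\vartheta|\le1/(2h)$, inequality (13) gives

$$
E_{k-1}\exp\big(\vartheta U_k'-\vartheta^2U_k'^2\big)\le\exp\big(\vartheta E_{k-1}U_k'\big).
$$

Let $\vartheta=\min\{\sqrt p/Q,\,1/(2h)\}$, and apply Markov's inequality to the resulting supermartingales for $\vartheta$ and $-\vartheta$. Except with probability $2e^{-p}$,

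$$
\Big|\sum_k(U_k'-E_{k-1}U_k')\Big|\le\vartheta\|U\|^2+p/\vartheta.
$$

Together with (25), these bounds give $|F_2|\le2Q\sqrt p+3epJ$ except with probability $6e^{-p}$.

By (18), this threshold is at most an expression of the form on the right of (23); call it $\Xi(p)$. The tail bound holds for every $p\ge2$, and $\Xi(q)\le(q/p)^{3/2}\Xi(p)$ for $q\ge p$. Therefore

$$
\Pr\{|F_2|>y\,\Xi(p)\}\le6\exp(-py^{2/3})\qquad(y\ge1).
$$

Integrating this tail gives $\|F_2\|_{L^p}\le C\,\Xi(p)$. ∎

### E. Proof of Theorem 2 and Its Corollaries

*1) The weights.* For now let $v\in\mathcal H$ be arbitrary. The matrix $P=I-\gamma L$ is symmetric and stochastic, with spectrum in $[0,1]$. In Lemma 1 take $v_k=v/N$ for $k>r$ and $v_k=0$ otherwise. Then

$$
f_k=\frac\gamma N\sum_{m=\max(k,r+1)}^tP^{m-k}v=\frac1NK_kL^\dagger v,\qquad K_k=P^{(r+1-k)_+}-P^{t+1-k}.
$$

On an eigenvector of $L$ with eigenvalue $\lambda>0$, the matrix $K_k$ acts as the scalar

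$$
c_k=\gamma\lambda\sum_{m=\max(k,r+1)}^t(1-\gamma\lambda)^{m-k}.
$$

We have $0\le c_k\le\min\{1,\gamma\lambda N\}$. Exchanging the order of summation gives $\sum_kc_k\le N$. If $v_\lambda$ denotes the coordinates of $v$ in an orthonormal eigenbasis, it follows that

$$
V=\sum_\lambda\frac{v_\lambda^2}{N^2\lambda}\sum_kc_k^2\le\sum_\lambda v_\lambda^2\min\Big\{\frac1{N\lambda},\gamma\Big\}\le2v^TGv. \tag{26}
$$

Next put $\psi=Gv$, so that $v=NL\psi+\psi/\gamma$. Then

$$
f_k=K_k\psi+\frac1N\sum_{m=\max(k,r+1)}^tP^{m-k}\psi.
$$

The sum has at most $N$ terms, and $P$ does not increase oscillation. Therefore

$$
b\le3\operatorname{osc}(Gv). \tag{27}
$$

Now let $v=e_i-e_j$. Since $0\ne\psi\in\mathcal H$, the maximum of $\psi$ is positive. At a maximizing item, $NL\psi+\psi/\gamma$ is positive, so that item is $i$. In the same way the minimum is at $j$. This argument works for every $\gamma>0$, so we may also let $\gamma\to\infty$. We obtain

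$$
\operatorname{osc}(Gv)=\rho_{ij},\qquad\operatorname{osc}(L^\dagger v)=R_{ij}. \tag{28}
$$

*2) The initial error.* Lemma 4 with $p=1/\gamma$ and Markov's inequality give $\|z_r\|\le\iota$ except with probability $e^{-\ell}$. Since $\|z_k\|$ is nonincreasing, the window average of $z_k$ then has norm at most $\iota$.

*3) Proof of (8)–(10).* Let $\bar u$ be the window average of $u_k$. By Lemma 1, (17) and (23),

$$
\|\langle v,\bar u\rangle\|_{L^p}\le C\sigma\big(\sqrt{pV}+pb(1+\sqrt{\gamma p})\big). \tag{29}
$$

For $v=e_i-e_j$, (26)–(28) give $V\le2\rho_{ij}$ and $b\le3\rho_{ij}$. This proves (8). Adding the bound on $F_3$ in (17) proves (9).

For general $v\in\mathcal H$, Cauchy-Schwarz gives $\operatorname{osc}(Gv)\le\sqrt{\rho_*\,v^TGv}$. The right side of (29) is then at most $C\sigma(1+p\sqrt{\rho_*})\sqrt{p\,v^TGv}$. Lemma 3, with $\Omega$ a multiple of $G$, proves (10).

*4) Proof of (11).* Let $v=e_i-e_j$ and $\phi=L^\dagger v$. Then

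$$
F_1-\frac1N\sum_{k>r}\epsilon_k\langle\phi,x_k\rangle=\sum_k\epsilon_k\langle f_k',x_k\rangle,
$$

where $Nf_k'=-P^{t+1-k}\phi$ for $k>r$, and $Nf_k'=P^{r+1-k}(I-P^N)\phi$ for $k\le r$. By (28), $\operatorname{osc}(f_k')\le2R_{ij}/N$. Since $\phi^TL\phi=R_{ij}$,

$$
\sum_kf_k'^TLf_k'\le\frac{2R_{ij}}{N^2}\sum_{m\ge1}(1-\gamma\lambda_1)^{2m}\le\frac{2R_{ij}}{\gamma\lambda_1N^2}.
$$

Apply Lemma 2 to $\sum\epsilon_k\langle f_k',x_k\rangle$. Apply (23) to $F_2$, with $V\le2R_{ij}/N$ and $b\le3R_{ij}/N$. Adding the initial error gives (11). ∎

*Proof of Corollary 1:* Here $t\ge2$, so $r\ge t/4$ and $N\ge t/2$. The first condition on $t$ gives $\iota\le\sigma/\sqrt t$. Insert $G\preceq2L^\dagger/t$ into (8) and (10). The resistance conditions absorb the higher-order terms. The bounds $R_{ij}\ge1$ and $\ell/\lambda_1\ge1$ absorb $\iota$. ∎

*Proof of Corollary 2:* Given $\theta$, apply (9) with $\sigma=2$, $B\le1/2$ and failure probability $\delta/2$. For $v=e_i-e_j$, the conditional bias is $-\langle\bar Pv,\theta\rangle$, where $\bar P=N^{-1}\sum_{k=r+1}^tP^k$. The eigenvalues of $\bar P$ lie in $[0,\min\{1,1/(\gamma\lambda N)\}]$, so

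$$
\|\bar Pv\|^2\le2\rho_{ij}/\gamma=4\rho_{ij}.
$$

By Hoeffding's inequality, the bias is at most $C\sqrt{\rho_{ij}\ell}$ in absolute value, except with probability $\delta/2$. The mean-square bound follows by integrating the tail and using $\rho_{ij}\le1$. ∎

### F. Proof of Theorem 3

*(a)* Let $h$ be the claimed lower bound, so $h\le1/2$. Consider the two uniform models with

$$
s^\pm=\pm hL^\dagger(e_i-e_j)/R_{ij}.
$$

By (28) they have oscillation $h$, and their score differences between $i$ and $j$ are $\pm h$.

For $|m|\le1/2$, the Kullback-Leibler divergence between signs with means $m$ and $-m$ is $m\log\frac{1+m}{1-m}\le4m^2$. The divergence between the two laws of the data is therefore $\mathrm{KL}\le4th^2/R_{ij}=\log(1/(4\delta))$.

By the Bretagnolle-Huber inequality [30, Ch. 2], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge2\delta$. Apply this to the sign of the estimator.

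*(b)* The van Trees inequality [31] bounds the mean squared error below by $v^T(E\mathcal J(\theta)+\mathcal J_0)^{-1}v$. Here $\mathcal J(\theta)$ is the Fisher information of the data, and $\mathcal J_0$ is that of the prior, whose density is smooth and vanishes on the boundary of its support. In our case $\mathcal J_0=16\pi^2I$ and

$$
\mathcal J(\theta)=t\,E_x\frac{xx^T}{1-\langle x,\theta\rangle^2}\preceq\frac43tL.
$$

Since $N\ge t/2$, their sum is at most $80(NL+2I)$.

*(c)* Let $\mathcal E$ be the event that the edge $\{n,1\}$ is absent from the last $n^3$ samples. Then $\Pr(\mathcal E)=(1-1/n)^{n^3}\ge e^{-2n^2}$. Given $\mathcal E$, the iterates up to time $t-n^3$ still have mean zero. The later samples are I.I.D. and uniform on the edges of the path $1,\dots,n$.

The sampling Laplacian $L'$ of this path has spectral gap

$$
\lambda'=\frac{4\sin^2(\pi/(2n))}{n-1}\ge\frac4{n^3}.
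$$

Put $y(i)=i-(n+1)/2$ and $v=e_n-e_1$. Every path edge has $\langle x,y\rangle=1=Y$. Hence $v=(n-1)L'y$ and $y^TL'y=1$. For $1\le k\le n^3$,

$$
\begin{aligned}
E\big[\langle v,s_{t-n^3+k}\rangle\mid\mathcal E\big]&=(n-1)\,y^TL'\big(I-(I-L'/2)^k\big)y\\
&\ge(n-1)\big(1-e^{-\lambda'k/2}\big).
\end{aligned}
$$

This is nonnegative, and it is at least $(n-1)/2$ for $k\ge n^3/2$. Therefore

$$
E[\langle v,\bar s\rangle\mid\mathcal E]\ge\mu:=\frac{n^3(n-1)}{4N}.
$$

Inequality (14) with $\alpha=1$ gives $\|s_k\|^2\le k/2$. So $\langle v,\bar s\rangle\le\sqrt t\le n^3$ on every path. It follows that

$$
\Pr\{\langle v,\bar s\rangle\ge\mu/2\mid\mathcal E\}\ge\frac\mu{2n^3}\ge\frac1{4n^6}\ge e^{-n^2}.
$$

Multiply by $\Pr(\mathcal E)$. The claim follows because $n^3=(\log(1/\delta)/3)^{3/2}$ and $8\cdot3^{3/2}<42$.

*(d)* Here $s^*=z_0=0$, and we use the notation of Appendix C. Since $\epsilon_k$ is a fair sign independent of $(x_k,u_{k-1})$, we have $EF_1F_2=0$ and $EF_1^2=V$. Thus $E\langle v,s_t\rangle^2\ge V$. Moreover,

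$$
\|\bar w_k\|^2-\|\bar w_{k-1}\|^2\le2\omega_k/\gamma_k\le2\omega_k/\gamma_t.
$$

For $t\ge t_0$ we have $\|\bar w_0\|\le\gamma_t/\gamma_0\le1/2$. Summing over $k$ gives $V\ge3\gamma_t/8$. ∎
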